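# A Short Proof That Subset Conditioning Improves on Rank Conditioning for Exponential Bottom-k Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen and Kaplan gave two unbiased estimators of subpopulation weight for bottom-$k$ sketches: rank conditioning (RC) and subset conditioning (SC). Suppose that weights are positive, ranks are independent and exponential, and the sketch holds at least one item but not all of them. Then the SC adjusted weights sum to the true total, have negative covariances, and give smaller variance than RC on every nonempty subpopulation. We give a short, self-contained proof that computes no density or integral. One identity between events shows that SC is the conditional mean of two simpler estimators. One pointwise inequality then gives both the negative covariances and the strict variance comparison.

## BACKGROUND

A bottom-$k$ sketch summarizes a weighted dataset by giving each item a random rank and keeping the $k$ items of lowest rank. Each retained item receives an adjusted weight. The weight of a subpopulation is estimated by adding the adjusted weights of its retained members.

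Cohen and Kaplan [1, 2] introduced the RC and SC adjusted weights. Their main result on these estimators is Lemmas 19–21 of [1], collected in the theorem below. They compare the variances by combining three separate statements:

- RC covariances vanish.
- Coarser conditioning does not increase the variance of an individual item.
- SC covariances are negative.

Murthy [3] had obtained an estimator equal to SC by averaging over the order in which the sample was drawn. Pathak and Shukla [4] proved the inequality $P(s)P(s\mid i,j)\ge P(s\mid i)P(s\mid j)$, where $P(s\mid\cdot)$ is the probability of the sample $s$ given its initial draws. Together with Murthy's variance formula, it gives nonpositive covariances. In the integral representation of these probabilities used by Andreatta and Kaufman [5], it becomes an instance of Chebyshev's integral inequality. (References [4] and [5] are cited from memory. No proof below depends on them.)

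Kool, van Hoof and Welling [6] is the closest earlier work. They show that Murthy's estimator is the conditional mean, given the unordered sample, of both the first-draw estimator (their Theorem 1) and RC (their Theorem 6). The two identities have separate derivations, and the second uses the conditional density of the threshold. This gives unbiasedness, the exact total and a non-strict variance comparison. A comparison of variances does not by itself determine the signs of the covariances.

## SUMMARY

Write $a(i)$ for the SC adjusted weight of item $i$ and $b(i)$ for its RC adjusted weight. Both are defined below. For a function $x$ on items, write $x(J)=\sum_{i\in J}x(i)$.

**Theorem** (Cohen and Kaplan). *Let $(I,w)$ be a finite set with positive weights, and let $1\le k<|I|$. For the bottom-$k$ sketch with independent exponential ranks of rates $w(i)$:*

1. *$E[a(i)]=E[b(i)]=w(i)$ for every $i$.*
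2. *$a(I)=w(I)$ for every sample.*
3. *$\operatorname{cov}[a(i),a(j)]<0$ for all $i\ne j$.*
4. *$\operatorname{var}[a(J)]<\operatorname{var}[b(J)]$ for every nonempty $J\subseteq I$, where the right side may be infinite.*

The hypotheses exclude only degenerate cases. Items of weight zero can be discarded, and a sketch that holds every item is exact.

The shortest complete proof we know how to assemble from earlier work uses the two derivations of [6], followed by a separate covariance argument from [2] or [3–5]. The proof here makes two savings over that route.

- Lemma 2, proved by one displayed line, replaces both derivations of [6]. The distribution of the threshold is never computed.
- The separate covariance argument disappears. Lemma 4 compares SC with RC one pair of items at a time. Its off-diagonal cases give part 3, and its sum gives part 4. No variance formula or inequality between sample probabilities is needed.

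The simplification lies in this arrangement, and the tools are familiar. Lemma 1 is the threshold argument of [7] and [2]. Lemma 2 adapts the averaging calculation in [2, Lemma 4.4], using the fact that for SC the averaging event is the same for all sampled items. Lemma 4 uses the classical two-copy proof of Chebyshev's inequality. All are proved in full.

## DETAILED DESCRIPTION

### Sketches and adjusted weights

The ranks $r(i)$ are independent, with distribution functions $F_i(t)=1-e^{-w(i)t}$. Ties have probability zero and are ignored. We use the following notation.

- $S$ is the set of the $k$ items of lowest rank. Every $k$-subset of $I$ occurs with positive probability.
- $\tau$, the *threshold*, is the $(k+1)$st lowest rank.
- $S_i$ is the set of the $k-1$ items of lowest rank in $I\setminus\{i\}$.

If $i\in S$, then $S_i=S\setminus\{i\}$. So for every $k$-set $s$ containing $i$,

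$$\{S=s\}=\{S_i=s\setminus\{i\}\}\cap\{i\in S\}.\tag{1}$$

Both estimators assign zero to items outside $S$. When $S=s$ and $i\in s$, they assign

$$b(i)=\frac{w(i)}{F_i(\tau)},\qquad 
a(i)=\frac{w(i)}{\Pr\{i\in S\mid S_i=s\setminus\{i\}\}}
=w(i)\,\frac{\Pr\{S_i=s\setminus\{i\}\}}{\Pr\{S=s\}}.\tag{2}$$

These are the definitions in [1], where the last ratio is written $f(s\setminus\{i\},\ell)/f(s,\ell)$ with $\ell=w(I\setminus s)$.

### Rank conditioning

**Lemma 1.** *Let $H\subseteq I$ with $1\le |H|\le k$. Given the ranks outside $H$, the product $\prod_{i\in H}b(i)$ has mean $\prod_{i\in H}w(i)$.*

*Proof.* Fix the ranks outside $H$, and let $t$ be the $(k-|H|+1)$st lowest of them. Then $H\subseteq S$ exactly when all ranks in $H$ are below $t$, and in that case $\tau=t$. So the product equals $\prod_{i\in H}w(i)/F_i(t)$ with probability $\prod_{i\in H}F_i(t)$, and is zero otherwise. ∎

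### Subset conditioning

**Lemma 2.** *Let $X\ge0$ be a random variable that vanishes when $i\notin S$ and satisfies $E[X\mid S_i]=w(i)$. Then $E[X\mid S]=a(i)$.*

*Proof.* Both sides vanish when $i\notin S$. For a $k$-set $s$ containing $i$, identity (1) gives

$$E[X\,\mathbf 1_{S=s}]=E[X\,\mathbf 1_{S_i=s\setminus\{i\}}]=w(i)\Pr\{S_i=s\setminus\{i\}\}.$$

Divide by $\Pr\{S=s\}$ and compare with (2). ∎

The set $S_i$ is determined by the ranks outside $\{i\}$. By Lemma 1 we may therefore take $X=b(i)$, which gives

$$a(i)=E[b(i)\mid S].\tag{3}$$

Taking expectations proves **part 1**. A second choice of $X$ proves **part 2**.

**Lemma 3.** *$a(I)=w(I)$.*

*Proof.* Let $X_i=w(I)$ if $i$ has the lowest rank in $I$, and let $X_i=0$ otherwise. The event that $i$ is lowest has probability $w(i)/w(I)$ and implies $i\in S$. It is also independent of $S_i$. Indeed, given that $r(i)=t$ and all other ranks exceed $t$, memorylessness says that their excesses over $t$ have the original joint distribution.

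Lemma 2 now gives $a(i)=E[X_i\mid S]$. Sum over $i$ and use $\sum_iX_i=w(I)$. ∎

### Covariances and subpopulation variance

Once $S$ is fixed, the RC weights of its members all decrease as the threshold increases. Averaging out the threshold therefore removes a nonnegative amount from every covariance.

**Lemma 4.** *For all $i,j\in I$, equal or not,*

$$E[a(i)a(j)]\le E[b(i)b(j)].$$

*The inequality is strict if $i=j$ or $k\ge2$.*

*Proof.* Given $S$, draw an independent copy $\tau'$ of $\tau$, and let $b'$ be the RC weights computed from $(S,\tau')$. The threshold is one of finitely many continuous ranks, so it has no atoms, even given $S=s$. Hence $\tau'\ne\tau$ almost surely. Since $F_i$ and $F_j$ are strictly increasing,

$$D=\big(b(i)-b'(i)\big)\big(b(j)-b'(j)\big)\ge0,\tag{4}$$

and $D>0$ almost surely on the event $\{i,j\in S\}$. This event has positive probability if $i=j$ or $k\ge2$.

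By (3) and conditional independence, each of $b(i)b'(j)$ and $b'(i)b(j)$ has mean $E[a(i)a(j)]$. This mean is finite because $a$ takes finitely many values. Expanding (4) gives

$$E[b(i)b(j)]=E[a(i)a(j)]+\tfrac12E[D].\qquad ∎$$

*Proof of **part 3**.* Let $i\ne j$. If $k\ge2$, Lemmas 4 and 1 give

$$E[a(i)a(j)]<E[b(i)b(j)]=w(i)w(j).$$

If $k=1$, then $a(i)a(j)=0<w(i)w(j)$. In both cases the covariance is negative, by part 1. ∎

*Proof of **part 4**.* Sum Lemma 4 over all $i,j\in J$. The diagonal inequalities are strict, so $E[a(J)^2]<E[b(J)^2]$. Subtract $w(J)^2$ from both sides. ∎

This completes the proof of the theorem.

### The Markov-chain approximation

Cohen and Kaplan approximate SC by redrawing the threshold several times and averaging the resulting RC weights. They state in [1] that this approximation also has negative covariances. That statement follows from (4) as well, because (4) holds however the two thresholds depend on each other.

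**Lemma 5.** *Assume the hypotheses of the theorem. Let $\tau_1,\dots,\tau_m$, with $m\ge2$, be random thresholds such that each $(S,\tau_h)$ is distributed as $(S,\tau)$ and $\tau_1\ne\tau_2$ almost surely. Let $b_h$ be the RC weights computed from $(S,\tau_h)$, and let $\bar b=\frac1m\sum_hb_h$. Then $\bar b$ is unbiased, its weights for distinct items have negative covariance, and $\operatorname{var}[\bar b(J)]\le\operatorname{var}[b(J)]$ for every $J\subseteq I$.*

*Proof.* Each $b_h$ is distributed as $b$, so $\bar b$ is unbiased. Averaging (4) over all pairs of thresholds gives

$$\bar b(i)\,\bar b(j)\le\frac1m\sum_{h=1}^m b_h(i)\,b_h(j),$$

with strict inequality almost surely on $\{i,j\in S\}$. Taking expectations and summing over $i,j\in J$ gives the variance bound.

For $i\ne j$ and $k\ge2$, the right side has the finite mean $w(i)w(j)$, so the left side has strictly smaller mean. For $i\ne j$ and $k=1$, the left side is zero. ∎

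The chain of [1] starts from the observed sketch and uses two moves. It redraws $\tau$ from its conditional distribution given the ordered sample, and it redraws the order from its conditional distribution given $(S,\tau)$. Each move keeps $S$ fixed and preserves the joint distribution of the ordered sample and the threshold. Each new threshold comes from a distribution without atoms, so it almost surely differs from the earlier ones. Lemma 5 therefore applies after any fixed number $m\ge2$ of threshold draws.

## REFERENCES CITED

[1] E. Cohen and H. Kaplan, "Systems, Devices, and/or Methods for Determining Dataset Estimators," U.S. Patent 8,140,539 B1, 2012.

[2] E. Cohen and H. Kaplan, "Sketch-Based Estimation of Subpopulation-Weight," arXiv:0802.3448, 2008.

[3] M. N. Murthy, "Ordered and Unordered Estimators in Sampling Without Replacement," *Sankhyā* 18, 1957.

[4] P. K. Pathak and N. D. Shukla, "Non-negativity of a Variance Estimator," *Sankhyā A* 28, 1966.

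[5] G. Andreatta and G. M. Kaufman, "Estimation of Finite Population Properties When Sampling Is Without Replacement and Proportional to Magnitude," *Journal of the American Statistical Association* 81, 1986.

[6] W. Kool, H. van Hoof and M. Welling, "Estimating Gradients for Discrete Random Variables by Sampling Without Replacement," ICLR 2020, arXiv:2002.06043.

[7] N. Duffield, C. Lund and M. Thorup, "Priority Sampling for Estimation of Arbitrary Subset Sums," *Journal of the ACM* 54(6), 2007.
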